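# PIR Over the Gaussian MAC: The High-SNR Capacity for Two Databases With Unit Gains or Gaussian Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round Private Information Retrieval (PIR) of one of $M\ge2$ messages from $N$ replicated, non-colluding databases. The databases answer over a real Additive White Gaussian Noise Multiple Access Channel (AWGN MAC) whose gains are known to all parties. We give a scheme that strictly improves the rate of Elimelech and Cohen, for every $N\ge2$ and $M$, whenever their rate is positive. For two databases, with unit gains or with i.i.d. Gaussian fading and coding across blocks, we prove a converse that matches the scheme as the signal-to-noise ratio (SNR) grows. With unit gains, the limiting cost of privacy is exactly
$$1-\frac12\log_2\frac{2^M}{2^M-1}-\frac{M}{2(2^M-1)}$$
bits per channel use. This settles a problem left open by Elimelech and Cohen.

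Under Gaussian fading with $N\to\infty$, we also show that coding across blocks reduces the known one-bit gap from the unconstrained capacity to at most $\gamma\approx0.866$ bits for every $M$. No smaller constant holds for all $M$.

## I. Introduction

In PIR, a user downloads one of $M$ messages from $N$ databases, and no single database may learn which one. The problem was introduced by Chor et al. [1], and Sun and Jafar [2] found its capacity over noiseless orthogonal links. Banawan and Ulukus [3] showed that over a MAC the retrieval scheme and the channel code must in general be designed together.

For the Gaussian MAC, Shmuel and Cohen [4] gave a joint design based on compute-and-forward [5]. Elimelech and Cohen [6] improved it by splitting the databases into two groups and equalizing the total gains $\tilde h_1\le\tilde h_2$ of the groups. With power $P$ per database, their main theorem gives the rate
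$$R^{eq}=\tfrac12\log^+\big(\tfrac12+\tilde h_1^2P\big).\tag{1}$$
Under Gaussian fading, the gap between (1) and the capacity without privacy tends to one bit as $N\to\infty$. They also gave a scheme with signed queries, whose high-SNR gap for two databases with unit gains is $\frac12\log M$.

The closest work to ours is their subsequent converse [7], for two databases with unit gains. Put
$$\varepsilon(t)=\frac12\log\Big(1+\frac1t\Big)+\frac{\log(1+t)}{2t}.$$
They place the high-SNR cost of privacy between $1-\varepsilon(M)$ and $\min\{1,\frac12\log M\}$. This determines the limit as $M\to\infty$, and they leave the value for fixed $M$ open.

Our contributions are the following.

- We improve (1) for every $N$ and $M$, whenever it is positive. The user receives only the difference of two answers. The databases can therefore choose the answers to all possible queries jointly and remove their common mean, which saves power.
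- We prove a converse for two databases by coupling $2^M-1$ executions of an arbitrary scheme along a tree. With unit gains, the high-SNR cost of privacy is exactly $1-\varepsilon(2^M-1)$. Thus neither bound in [7] is tight for any $M\ge2$.
- For two databases under Gaussian fading, with coding across blocks, we determine the high-SNR capacity for every $M$. In this limit it exceeds the average of (1) by more than $0.84$ bits.
- Under Gaussian fading, with coding across blocks, we determine the gap from the unconstrained capacity when $N\to\infty$ and then $M\to\infty$. It is strictly less than one bit.

Our schemes use random coding, and we make no claim about their complexity. As in [6], [7], the upload is not counted.

## II. System Model and Problem Statement

### A. Notational Conventions

Logarithms are in base 2, except for $\ln$. Entropy is $H(\cdot)$ and differential entropy is $\mathsf h(\cdot)$. We write $W_1^m=(W_1,\dots,W_m)$, and $\mathbf e_i$ is a unit vector. Throughout,
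$$K=2^{M-1},\qquad \kappa_M=\varepsilon(2^M-1)=\frac12\log\frac{2^M}{2^M-1}+\frac{M}{2(2^M-1)}.$$
The cube $\mathcal V=\{0,1\}^M$ consists of the $K$ vertices $\mathcal V_1$ of even weight and the $K$ vertices $\mathcal V_2$ of odd weight. We set $j(v)=j$ for $v\in\mathcal V_j$.

### B. System Model

Each of $N\ge2$ databases stores $M\ge2$ independent messages, uniform on $\mathbb F_p^L$. The prime $p$ and the length $L$ are design parameters. A transmission takes $n$ channel uses, divided into blocks of length $\ell$. In a block with gains $\mathbf h=(h_1,\dots,h_N)$, the user receives
$$\mathbf y=\sum_{k=1}^Nh_k\mathbf x_k+\mathbf z,$$
where the noise is i.i.d. $\mathcal N(0,1)$. We consider two cases. With *fixed gains*, $\mathbf h$ is deterministic. With *Gaussian fading*, the gains are i.i.d. $\mathcal N(0,1)$ across databases and blocks. Let $\mathbf H$ denote the whole gain sequence.

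The user has a uniform index $\theta$ and private randomness $\Gamma$. The variables $\theta,\Gamma,W_1^M,\mathbf H,\mathbf z$ are independent. Database $k$ receives a query $Q_k=q_k(\theta,\Gamma,\mathbf H)$ and transmits a function of $(Q_k,W_1^M,\mathbf H)$. Given $\mathbf H$, its expected energy in every block is at most $\ell P$. Privacy requires
$$I(\theta;Q_k,\mathbf x_k,W_1^M\mid\mathbf H)=0,\qquad k=1,\dots,N.\tag{2}$$
The user estimates $W_\theta$ from $(\mathbf y,\theta,\Gamma,\mathbf H)$, with error probability $P_e$.

Our converses hold in this model for any block length. Our schemes work for every fixed $\ell$, use the gains only causally, and have queries that do not depend on the realized fading.

### C. Performance Metric

The rate is $R=(L\log p)/n$. The capacity $C_{PIR}$ is the supremum of the rates attainable with $n\to\infty$ and $P_e\to0$. A codeword may span many blocks. Without privacy, the capacity is
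$$C_{SR}=\tfrac12\,\mathbb E\log\Big(1+P\big(\textstyle\sum_k|h_k|\big)^2\Big).$$

### D. Channel States, Linear Hashing and Soft Covering

Both of our schemes use the following standard multiplexing. Each gain vector is either declared idle or assigned one of finitely many *states* $\sigma$, of probabilities $\pi_\sigma>0$. The code reserves $\lfloor\pi_\sigma n-n^{2/3}\rfloor$ coordinates for state $\sigma$, and has $n'$ coordinates in total. At each channel use, the databases send the next coordinate reserved for the current state. They are silent if none remains or the channel is idle.

By Chebyshev's inequality, all coordinates are sent with probability tending to one. We may therefore regard the state of each coordinate as fixed in advance. We enforce the power constraint separately for each coordinate. We write $\bar{\mathbb E}[\,\cdot\,]=\sum_\sigma\pi_\sigma[\,\cdot\,]$.

**Lemma 1:** Fix $p$ and $d$. Let $\mathbf A\in\mathbb F_p^{n'\times d}$ have independent rows, where a row in state $\sigma$ is distributed as $\mathbf a_\sigma$. For a subspace $\mathcal U\subseteq\mathbb F_p^d$, put
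$$f(\mathcal U)=\bar{\mathbb E}\,H\big((\mathbf a_\sigma\cdot\mathbf c)_{\mathbf c\in\mathcal U}\big),\qquad f^*=\min_{\mathcal U\ne0}\frac{f(\mathcal U)}{\dim\mathcal U}.$$
Let $\mathbf B$ be uniform on $\mathbb F_p^{r\times n'}$ and independent of $\mathbf A$. If $\limsup_n (r\log p)/n<f^*$, then the total variation distance of $(\mathbf B,\mathbf{BA})$ from the uniform law tends to zero.

This is a version of the leftover hash lemma [8] in which one matrix hashes several dependent vectors. Similar rank conditions occur in the analysis of nested linear codes [9]. The proof is in Appendix A.

**Lemma 2 (soft covering [10, Sec. VII]):** Let $(U,X)$ have information density $\imath(U;X)$, and let $U_1,\dots,U_J$ be independent copies of $U$. For every $t$, the expected total variation distance between $\frac1J\sum_iP_{X|U=U_i}$ and $P_X$ is at most
$$\Pr(\imath(U;X)>t)+\tfrac12\sqrt{2^t/J}.$$

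## III. Main Results

Fix disjoint nonempty sets $\mathcal S_1,\mathcal S_2\subseteq\{1,\dots,N\}$, and let $\tilde h_j=\sum_{k\in\mathcal S_j}|h_k|$.

**Theorem 1:** For fixed gains with $0<\tilde h_1\le\tilde h_2$,
$$C_{PIR}\ \ge\ \frac12\log\Big(\frac12+\frac{\tilde h_1^2P}{1-2^{-M}}\Big)+\frac{M}{2(2^M-1)}.\tag{3}$$

Whenever (1) is positive, (3) exceeds it by more than $M/(2(2^M-1))$. Theorem 1 is a special case of a result in which the two gains need not be equalized. For $s_1,s_2>0$, define
$$F_0=\frac{\log\big[K(s_1+s_2)(s_1s_2)^{K-1}\big]}{2(2K-1)},\qquad F_j=\frac12\log s_j+\frac{\log K}{2(K-1)}\quad(j=1,2).$$

**Theorem 2:** Consider fixed gains or Gaussian fading. Let $s_1,s_2$ be positive functions of $\mathbf h$ with $\mathbb E|\log s_j|<\infty$ and
$$s_j-\frac{s_1s_2}{K(s_1+s_2)}\le\tilde h_j^2P,\qquad j=1,2.\tag{4}$$
Then
$$C_{PIR}\ \ge\ \min_{j\in\{0,1,2\}}\mathbb EF_j+\frac12\,\mathbb E\log\Big(1+\frac1{s_1+s_2}\Big).\tag{5}$$

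### A. Two Databases

For $P_1,P_2>0$, let $\tau$ be the positive root of
$$(2K-1)\tau^2+(K-1)(P_1+P_2)\tau=P_1P_2,$$
and set $s_j=P_j+\tau$. Equivalently,
$$s_j-\tau=P_j,\qquad \tau=\frac{s_1s_2}{K(s_1+s_2)}.\tag{6}$$
Let $\Phi_M(P_1,P_2)$ be the value of $F_0$ at this pair. Since $\tau\le s_j/2$, we have $P_j\le s_j\le2P_j$. Homogeneity, and the value $\tau=P/(2K-1)$ at $P_1=P_2=P$, give
$$\Phi_M(cP_1,cP_2)=\tfrac12\log c+\Phi_M(P_1,P_2),\qquad\Phi_M(P,P)=\tfrac12\log P+\kappa_M.\tag{7}$$

**Theorem 3:** For $N=2$, with fixed gains or Gaussian fading,
$$C_{PIR}\le\mathbb E\,\Phi_M\big(h_1^2P+\tfrac M2,\ h_2^2P+\tfrac M2\big).$$

The two bounds meet at high SNR in the model of [7] and in the fading model of [6].

**Theorem 4:** Let $N=2$ and fix $M\ge2$.

(a) For unit gains and every $P>0$,
$$\tfrac12\log\Big(P+\frac{1-2^{-M}}2\Big)+\kappa_M\ \le\ C_{PIR}\ \le\ \tfrac12\log\Big(P+\frac M2\Big)+\kappa_M.$$
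In particular, $C_{SR}-C_{PIR}\to1-\kappa_M$ as $P\to\infty$.

(b) For Gaussian fading, as $P\to\infty$,
$$C_{PIR}=\tfrac12\log P+\mathbb E\,\Phi_M(h_1^2,h_2^2)+o(1).$$

### B. Many Databases

Let $a=|h|$ with $h\sim\mathcal N(0,1)$. Let $A>0$ be the solution of $\mathbb E\sqrt{1+4a^2/A^2}=3$. It exists and is unique, because the left side decreases continuously from $\infty$ to $1$. Define
$$\rho(a)=\frac{2a}{A+\sqrt{A^2+4a^2}},\qquad\gamma=\log\frac{\sqrt{2/\pi}}A-\frac12\,\mathbb E\log\big(1-\rho(a)^2\big).$$
Numerical integration gives $A\approx0.590$ and $\gamma\approx0.866$.

**Theorem 5:** We have $\gamma<1$. Under Gaussian fading, for fixed $P>0$ and $M\ge2$,
$$\gamma-\varepsilon(M)\le\liminf_{N\to\infty}(C_{SR}-C_{PIR})\le\limsup_{N\to\infty}(C_{SR}-C_{PIR})\le\min\{\gamma,\,1-\kappa_M\}.$$

Since $\varepsilon(M)\to0$, the constant $\gamma$ is the smallest asymptotic gap that holds for all $M$.

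## IV. A PIR Scheme With Jointly Shaped Answers

### A. Coding Scheme

The queries are adjacent vertices of the cube, as in [1], and each group is assigned one parity, as in [11]. Every database computes the same array of $2^M$ integer vectors, one for each vertex. A linear hash of the difference across an edge reveals the corresponding message, in the spirit of [12], [5]. We select the array by the random binning method of [13], and then subtract its weighted mean.

*Proof of Theorem 2:* We may assume that (5) is positive.

We first reduce to finitely many states. Declare the channel idle unless $s_1,s_2\in[1/t,t]$. The left side of (4) is positive, continuous and homogeneous of degree one. On this compact range we can therefore shrink $(s_1,s_2)$ slightly and round it to a finite grid, so that (4) holds with a fixed multiplicative slack. The state is the rounded pair. By integrability, the averages $\bar{\mathbb E}$ of the terms in (5) approach the original expectations as $t$ grows and the perturbation vanishes. It suffices to achieve (5) with $\bar{\mathbb E}$ in place of $\mathbb E$.

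Fix a small $\delta\in(0,1)$ and a prime $p>4K\delta^{-2}$. In each state, let $(G_v)_{v\in\mathcal V}$ be independent integers with
$$\Pr(G_v=g)\propto\exp\Big(-\frac{\delta^2g^2}{2s_{j(v)}}\Big),\qquad|g|\le\delta^{-2}.$$
Put $c_\delta=\frac12\log(2\pi e)-\log\delta$. These variables have mean zero. As $\delta\to0$, Riemann sums give
$$\delta^2\,\mathbb EG_v^2\to s_{j(v)},\qquad H(G_v)-c_\delta\to\tfrac12\log s_{j(v)}.\tag{8}$$
The following estimate is proved in Appendix B.

**Lemma 3:** For the row $(G_v-G_{\mathbf 0})_{v\ne\mathbf 0}$, reduced modulo $p$, the threshold in Lemma 1 satisfies
$$f^*\ge\min_{j\in\{0,1,2\}}\bar{\mathbb E}[c_\delta+F_j]-o(1)\qquad(\delta\to0).$$

Let $\mathbf G$ be an $n'\times2K$ array with independent rows, each distributed as $(G_v)$ in its state. Denote its columns by $\mathbf g_v$. Let $\mathbf B$ be an independent uniform matrix over $\mathbb F_p$, consisting of an $r_1\times n'$ part $\mathbf B_1$ above an $L\times n'$ part $\mathbf B_2$. For a small $\eta>0$, choose the total number of rows so that
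$$(r_1+L)(\log p)/n\to f^*-\eta.\tag{9}$$
Put $\mathbf t_v=\mathbf B(\mathbf g_v-\mathbf g_{\mathbf 0})$ and $\mathbf t=(\mathbf t_v)_{v\neq\mathbf 0}$. We call the resulting law of $(\mathbf B,\mathbf t,\mathbf G)$ the *reference law*.

*Query:* The user draws $u$ uniformly from $\mathcal V_1$ and sets $u'=u\oplus\mathbf e_\theta$. It sends $u$ to the databases in $\mathcal S_1$ and $u'$ to those in $\mathcal S_2$. It also sends to both groups the following data, drawn independently of one another and of $(\theta,u)$:

- the matrix $\mathbf B$;
- uniform dithers $\mathbf d_v\in\mathbb F_p^{r_1+L}$ for $v\ne\mathbf 0$, with $\mathbf d_{\mathbf 0}=\mathbf 0$;
- a random seed for the sampling step below.

Databases outside the two groups receive nothing and stay silent.

*Answers:* Each participating database computes
$$\mathbf t_v=\mathbf d_v+\begin{pmatrix}\mathbf 0\\ \sum_mv_mW_m\end{pmatrix},\qquad v\in\mathcal V.\tag{10}$$
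Using the seed, it samples $\mathbf G$ from the reference law conditioned on $(\mathbf B,\mathbf t)$. If this pair has reference probability zero, it takes $\mathbf G=\mathbf 0$. All these databases obtain the same array.

The dithers make $(\mathbf B,\mathbf t)$ exactly uniform. By Lemma 1 and (9), the actual law of $(\mathbf B,\mathbf t,\mathbf G)$ is within $o(1)$ of the reference law in total variation as $n\to\infty$. This triple is independent of $(\theta,u)$, the gains and the noise.

For coordinate $i$, use the weights $\omega_v=1/s_{j(v)}$ of its state and define
$$b_{i,v}=\delta\Big(G_{i,v}-\frac{\sum_w\omega_wG_{i,w}}{\sum_w\omega_w}\Big).$$
Database $k\in\mathcal S_1$ sends $\operatorname{sgn}(h_k)\,b_{i,u}/\tilde h_1$. Database $k\in\mathcal S_2$ sends $-\operatorname{sgn}(h_k)\,b_{i,u'}/\tilde h_2$.

By (8), under the reference law and as $\delta\to0$,
$$\mathbb E\,b_{i,v}^2\to s_{j(v)}-\frac1{\sum_w\omega_w}=s_{j(v)}-\frac{s_1s_2}{K(s_1+s_2)}.$$
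Since $|b_{i,v}|\le2/\delta$, passing to the actual law changes this moment by $o(1)$ as $n\to\infty$, uniformly in $i$ and $v$. The slack in (4) therefore gives the power constraint for small $\delta$ and large $n$.

*Decoding:* The mean cancels over the channel, so the user receives
$$\mathbf y=\delta(\mathbf g_u-\mathbf g_{u'})+\mathbf z.$$
For one coordinate under the reference law, write $D=G_u-G_{u'}$, $Y=\delta D+Z$ and $\nu=\delta^2\mathbb ED^2$. Let $U$ be independent and uniform on $[-\frac12,\frac12]$. Linear estimation and the Gaussian entropy bound give
$$H(D|Y)=\mathsf h(D+U|Y)\le c_\delta+\frac12\log\Big(\frac\nu{1+\nu}+\frac{\delta^2}{12}\Big).\tag{11}$$
Here $\nu\to s_1+s_2$ as $\delta\to0$. Let $\bar H=\bar{\mathbb E}H(D|Y)$, and choose $r_1$ so that $r_1(\log p)/n\to\bar H+2\eta$.

The user lists all difference vectors whose reference posterior probability given $\mathbf y$ is at least $2^{-n(\bar H+\eta)}$. It looks for the unique one whose image under $\mathbf B_1$ equals the upper part of $\mathbf t_u-\mathbf t_{u'}$. By (10), it knows this part from the dithers.

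Under the reference law, the true vector is on the list with probability tending to one, by the law of large numbers. The list has at most $2^{n(\bar H+\eta)}$ members, they are distinct modulo $p$, and $\mathbf B_1$ is independent of $(\mathbf G,\mathbf y)$. Each wrong member thus passes the test with probability $p^{-r_1}$. Hence the error probability tends to zero under the reference law, and so also under the actual law.

With probability tending to one, the user therefore obtains $\mathbf B_2(\mathbf g_u-\mathbf g_{u'})$, and this is the lower part of $\mathbf t_u-\mathbf t_{u'}$. Removing the dithers leaves $(u_\theta-u'_\theta)W_\theta=\pm W_\theta$, with a known sign.

The rate tends to $f^*-\bar H-3\eta$. By Lemma 3 and (11), letting $\delta,\eta\to0$ gives (5).

*Privacy:* For every $\theta$, the vertex $u$ is uniform on $\mathcal V_1$ and $u'$ is uniform on $\mathcal V_2$. The rest of each query is independent of $(\theta,u)$. Thus $(Q_k,W_1^M,\mathbf H)$ is independent of $\theta$. Since $\mathbf x_k$ is a function of this triple, (2) holds exactly. ∎

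### B. Equalized Gains

*Proof of Theorem 1:* Take $s_1=s_2=s=\tilde h_1^2P/(1-2^{-M})$, which satisfies (4). Then
$$F_0=\tfrac12\log s+\frac{\log(2K)}{2(2K-1)}\le F_1=F_2,$$
because $(\log x)/(x-1)$ decreases for $x>1$. Adding $\frac12\log(1+\frac1{2s})$ gives (3). ∎

## V. The Converse for Two Databases

### A. A Tree of Retrievals

The proof conditions on the messages one at a time, as in [2]. To keep track of signal powers, we run this recursion on many executions of the scheme, joined by conditional resampling as in the copy argument of [14].

*Proof of Theorem 3:* Fix a scheme of rate $R$. For each value of $\theta$, its error probability is at most $MP_e$.

*The tree:* Root $\mathcal V$ at $\mathbf 0$. If the first nonzero coordinate of $v$ is $m$, let the parent of $v$ be $v\oplus\mathbf e_m$, and give this edge the label $m$. The depth of $v$ is its Hamming weight $|v|$.

A *subcube of level $m$* is obtained by fixing coordinates $m+1,\dots,M$. Every such subcube $T$ spans a subtree. For $m\ge1$, it consists of two subcubes $T_0,T_1$ of level $m-1$, joined by one edge $e(T)$ with label $m$. We take $T_0$ to contain the parent end of this edge. There are $2K-1$ subcubes of positive level.

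*The coupling:* Condition on $\mathbf H$. We attach to each vertex $v$ a query $Q_v$ for database $j(v)$. Draw $Q_{\mathbf 0}$ from the query law of database 1. For an edge $e$ with label $m$, parent $u$ and child $v$, draw $\Gamma_e$ from the conditional law of $\Gamma$ given
$$q_{j(u)}(m,\Gamma,\mathbf H)=Q_u,$$
and set $Q_v=q_{j(v)}(m,\Gamma_e,\mathbf H)$.

By (2), the query law of each database does not depend on $m$. By induction along the tree, every $Q_v$ has the correct law, and every edge with label $m$ is distributed as an execution with $\theta=m$. All executions use the same messages, drawn independently of $\mathcal C=(\mathbf H,(\Gamma_e)_e)$.

Let $\mathbf x_v$ be the answer to $Q_v$. Applying the gains block by block, put $\mathbf b_v=h_1\mathbf x_v$ on $\mathcal V_1$ and $\mathbf b_v=-h_2\mathbf x_v$ on $\mathcal V_2$. Give every edge an independent standard Gaussian noise vector $\mathbf z_e$. Let $\tilde{\mathbf b}_v$ be $\mathbf b_v$ plus the sum of the noises on the path from the root to $v$. For an edge from parent $u$ to child $v$, set
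$$\mathbf y_e=\tilde{\mathbf b}_v-\tilde{\mathbf b}_u=\mathbf b_v-\mathbf b_u+\mathbf z_e.$$
Up to a known sign, this is a channel output for that execution.

*The recursion:* Let $\mathbf y_T$ collect the outputs on the edges inside $T$. For $T$ of level $m$, put $g(T)=\mathsf h(\mathbf y_T|W_1^m,\mathcal C)$, with $g(T)=0$ at level zero. These entropies are finite, because each output has finite power and its own Gaussian noise.

For $m\ge1$, the message $W_m$ can be decoded from $(\mathbf y_{e(T)},\mathcal C)$, and it is independent of $(W_1^{m-1},\mathcal C)$. By Fano's inequality,
$$\mathsf h(\mathbf y_T|W_1^{m-1},\mathcal C)-g(T)=I(W_m;\mathbf y_T|W_1^{m-1},\mathcal C)\ge nR',\tag{12}$$
where $R'=R(1-MP_e)-1/n$.

In each block, let $s_1,s_2,\tau$ solve (6) for $P_j=h_j^2P+M/2$. Define, block by block,
$$\omega_v=\frac1{s_{j(v)}},\qquad\omega_T=\sum_{v\in T}\omega_v,\qquad\bar{\mathbf b}_T=\frac1{\omega_T}\sum_{v\in T}\omega_v\tilde{\mathbf b}_v,\qquad\boldsymbol\Delta_T=\bar{\mathbf b}_{T_1}-\bar{\mathbf b}_{T_0}.$$
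The outputs inside a subtree determine all differences of the vectors $\tilde{\mathbf b}_v$ in that subtree. Hence $\mathbf y_{e(T)}-\boldsymbol\Delta_T$ is a function of $(\mathbf y_{T_0},\mathbf y_{T_1},\mathbf H)$. The chain rule and (12) yield
$$g(T)+nR'\le g(T_0)+g(T_1)+\mathsf h(\boldsymbol\Delta_T|\mathbf H).$$
Sum over all subcubes of positive level. The terms $g(T)$ cancel, except for $g(\mathcal V)$. Given all the messages and $\mathcal C$, only the noise is random, so $g(\mathcal V)=(2K-1)\frac n2\log(2\pi e)$. Therefore
$$(2K-1)\,nR'\le\sum_T\Big[\mathsf h(\boldsymbol\Delta_T|\mathbf H)-\frac n2\log(2\pi e)\Big].\tag{13}$$

*The power bound:* Fix $\mathbf H$ and one block. Let $\nu_T$ be the second moment per coordinate of $\boldsymbol\Delta_T$ in this block, and put $c_T=\omega_{T_0}\omega_{T_1}/\omega_T$. Within the block,
$$\omega_{T_0}\|\bar{\mathbf b}_{T_0}\|^2+\omega_{T_1}\|\bar{\mathbf b}_{T_1}\|^2=\omega_T\|\bar{\mathbf b}_T\|^2+c_T\|\boldsymbol\Delta_T\|^2.$$
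Summing this identity gives $\sum_Tc_T\|\boldsymbol\Delta_T\|^2\le\sum_v\omega_v\|\tilde{\mathbf b}_v\|^2$.

The power of $\tilde{\mathbf b}_v$ is at most $h_{j(v)}^2P+|v|$. Since $M\ge2$, the average of $|v|$ over either parity class is $M/2$. Using (6),
$$\sum_Tc_T\nu_T\le K\sum_{j=1}^2\frac{s_j-\tau}{s_j}=2K-1.$$
The sum on the left has $2K-1$ terms, so the inequality of arithmetic and geometric means gives $\prod_Tc_T\nu_T\le1$. The product of the $c_T$ telescopes, and we obtain
$$\prod_T\nu_T\le\frac{\omega_{\mathcal V}}{\prod_v\omega_v}=K(s_1+s_2)(s_1s_2)^{K-1}.$$
By the Gaussian entropy bound, this block contributes at most
$$\frac\ell2\sum_T\log\nu_T\le\ell(2K-1)\Phi_M(P_1,P_2)$$
to the right side of (13). Summing over blocks and averaging over $\mathbf H$ gives $R'\le\mathbb E\Phi_M(P_1,P_2)$. Let $n\to\infty$ and $P_e\to0$. ∎

### B. The High-SNR Capacity

*Proof of Theorem 4:* Part (a) follows from Theorems 1 and 3, (7), and $C_{SR}=\frac12\log(1+4P)$.

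For part (b), apply Theorem 2 with the solution of (6) for $P_j=h_j^2P$. The bounds $P_j\le s_j\le2P_j$ give integrability. We claim that the minimum in (5) is $\mathbb EF_0$. Write
$$2F_0=\frac12\log(s_1s_2)+\frac1{2K-1}\log\Big(K\,\frac{s_1+s_2}{\sqrt{s_1s_2}}\Big).\tag{14}$$
By symmetry, $\mathbb E\log s_1=\mathbb E\log s_2$. The claim is therefore equivalent to
$$\mathbb E\log\frac{s_1+s_2}{\sqrt{s_1s_2}}\le\frac K{K-1}\log K.\tag{15}$$
The right side is at least 2 for $K=2,4,8,\dots$. Adding $\tau$ to both powers moves their ratio toward one. So, with $\varphi$ the uniformly distributed angle of $(h_1,h_2)$, the left side is at most
$$\mathbb E\log\frac{h_1^2+h_2^2}{|h_1h_2|}=\mathbb E\log\frac2{|\sin2\varphi|}=2.$$
This proves (15). Together with Theorem 3 and (7), it gives
$$\mathbb E\Phi_M(h_1^2,h_2^2)\le C_{PIR}-\tfrac12\log P\le\mathbb E\Phi_M\Big(h_1^2+\frac M{2P},\,h_2^2+\frac M{2P}\Big).$$
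For $P\ge M$, the variables $s_j$ on the right lie in $[h_j^2,\,2h_j^2+1]$. Dominated convergence completes the proof. ∎

## VI. Comparison With Earlier Bounds

For two databases with unit gains, the table gives $\lim_{P\to\infty}(C_{SR}-C_{PIR})$ in bits.

| $M$ | Lower bound [7] | Exact value $1-\kappa_M$ | Upper bound [6], [7] |
|---|---|---|---|
| 2 | 0.311 | **0.459** | 0.500 |
| 3 | 0.459 | **0.689** | 0.792 |
| 4 | 0.549 | **0.820** | 1 |
| 5 | 0.610 | **0.896** | 1 |
| 8 | 0.717 | **0.981** | 1 |

The exact value differs from one bit by $\Theta(M2^{-M})$, whereas the lower bound of [7] differs from it by $\Theta((\log M)/M)$.

For two databases under Gaussian fading, the average of (1) is $\frac12\log P+\mathbb E\log\min_j|h_j|+o(1)$. By (14), $\Phi_M(h_1^2,h_2^2)>\frac12\log|h_1h_2|$. Thus, for every $M$, the high-SNR improvement is greater than
$$\tfrac12\,\mathbb E\big|\log|h_1/h_2|\big|=-\frac2\pi\int_0^{\pi/4}\log\tan\varphi\,d\varphi\approx0.841\text{ bits}.$$
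Equalization limits each block to the weaker gain, while coding across blocks attains at least the geometric mean of the two gains.

**Remark 1:** The rate (3) is not optimal at low SNR. For two databases with unit gains, the signed queries of [6] achieve $\frac12\log(1+4P/M)$, as noted in [7], and this is larger when $P$ is small.

## VII. PIR With Many Databases

We use two elementary facts. First, for $a\ge0$, the strictly concave function
$$x\mapsto ax/A+\tfrac12\ln(1-x^2),\qquad 0\le x<1,\tag{16}$$
is maximized at $x=\rho(a)$. Moreover $a\rho(a)=(\sqrt{A^2+4a^2}-A)/2$, so $\mathbb E[a\rho(a)]=A$.

Second, let $\mu,c>0$, and suppose that $\Pr(S_N<(1-\eta)\mu N)=O(1/N)$ for every $\eta>0$. Splitting the expectation on this event gives
$$\tfrac12\,\mathbb E\log(c+PS_N^2)\ge\tfrac12\log(P\mu^2N^2)-o(1).\tag{17}$$
In every use below, the hypothesis follows from Chebyshev's inequality. In particular, (17) and Jensen's inequality give
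$$C_{SR}=\tfrac12\log\big(\tfrac2\pi N^2P\big)+o(1).\tag{18}$$

### A. Coding Scheme

We treat each database as an eavesdropper on its own answer, and use a compound wiretap code [15] with artificial noise [16]. Coding across parallel channels for such problems appears in [17]. A database spends most of its power on the desired signal when its gain is large, and on artificial noise when its gain is small. Only its average leakage over the blocks is subtracted from the rate.

*Proof of Theorem 5, upper bound:* Apply Theorem 2 with two fixed groups of size $\lfloor N/2\rfloor$ and $s_1=s_2=P\min_j\tilde h_j^2/(1-2^{-M})$. As in the proof of Theorem 1, this achieves
$$\tfrac12\,\mathbb E\log\Big(P\min_j\tilde h_j^2+\frac{1-2^{-M}}2\Big)+\kappa_M.$$
By (17) with $\mu=\frac12\sqrt{2/\pi}$, and by (18), the limiting gap is at most $1-\kappa_M$.

To achieve $\gamma$, fix an integer $J$ and round each gain down to $\hat a_k=\min\{\lfloor J|h_k|\rfloor/J,\,J\}$. The state is $(\hat a_1,\dots,\hat a_N)$. In each state, pair up databases with equal rounded gains, leaving at most $J^2+1$ unpaired. Assign signs $\epsilon_k=\pm1$ that are opposite within each pair. For independent standard Gaussians $U$ and $\xi$, put
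$$X_k=\rho(\hat a_k)U+\epsilon_k\sqrt{1-\rho(\hat a_k)^2}\;\xi,\qquad S=\sum_{k\text{ paired}}\hat a_k\rho(\hat a_k).\tag{19}$$
Each $X_k$ is standard Gaussian, and $\sum_{k\text{ paired}}\hat a_kX_k=SU$. For every $k$, the average of $I(U;X_k)$ over the states is
$$I_0=-\tfrac12\,\mathbb E\log\big(1-\rho(\hat a_1)^2\big).$$

Choose $R_0>I_0$ and $R>0$ with $R+R_0<\frac12\mathbb E\log(1+PS^2)$, which is possible for large $N$. Draw i.i.d. standard Gaussian codewords $\mathbf u(w,i)\in\mathbb R^{n'}$, where $w$ is a message of rate $R$ and $1\le i\le\lceil2^{nR_0}\rceil$. Let $P_{k,w}$ be the law of the vector $\mathbf X_k$ obtained from (19) with $\mathbf u(w,i)$, a uniform $i$, and i.i.d. $\xi$.

By the random coding theorem for parallel Gaussian channels, $(w,i)$ can be decoded from the outputs $\sqrt P\,SU+Z$ with vanishing average error. By Lemma 2 with $t=n(I_0+R_0)/2$ and the law of large numbers, the expected distance of $P_{k,w}$ from $\mathcal N(\mathbf 0,\mathbf I)$ vanishes. For fixed $N$, we can thus fix codebooks for which both the decoding error and the sum of these $N$ distances, averaged over $w$, tend to zero.

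*Query:* Independently for every possible library $\mathbf w=(w_1,\dots,w_M)$, the user draws $i$ and the artificial noise, and forms $\mathbf X_1(\mathbf w),\dots,\mathbf X_N(\mathbf w)$ from $\mathbf u(w_\theta,i)$. By maximal coupling, it replaces each $\mathbf X_k(\mathbf w)$ with a vector $\mathbf X'_k(\mathbf w)$ whose law is exactly $\mathcal N(\mathbf 0,\mathbf I)$. The probability that the two differ is the total variation distance of $P_{k,w_\theta}$ from this law. The query to database $k$ is the table $(\mathbf X'_k(\mathbf w))_{\mathbf w}$.

*Answers:* Database $k$ looks up the entry for the stored library. It multiplies each coordinate by $\sqrt P\,\hat a_k/h_k$ when it is paired, and is silent otherwise. Since $\hat a_k\le|h_k|$, the power constraint holds.

*Decoding:* With probability tending to one, none of the $N$ selected entries was changed by the coupling. The outputs are then $\sqrt P\,SU+Z$, so the user recovers $W_\theta$ with vanishing error.

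*Privacy:* For every $\theta$, each table has i.i.d. standard Gaussian entries and is independent of the messages and the gains. Hence (2) holds exactly.

By (17) and (18), the limiting gap of this scheme is at most
$$\log\sqrt{2/\pi}-\log\mathbb E[\hat a_1\rho(\hat a_1)]+I_0.$$
As $J\to\infty$, this tends to $\gamma$ by dominated convergence.

To see that $\gamma<1$, compare $\rho(a)$ with the constant $x=1/\sqrt2$. The inequality $\ln y\le\ln A+y/A-1$ and the uniqueness of the maximizer of (16) give
$$\ln\frac{\mathbb Ea}2=\ln\mathbb E[ax]+\tfrac12\ln(1-x^2)<\ln A+\tfrac12\,\mathbb E\ln(1-\rho(a)^2)=\ln\mathbb Ea-\gamma\ln2.$$
Thus $\gamma<1$. ∎

### B. Converse

We apply the noisy-answer argument of [7] to each database, and average the resulting bounds.

*Proof of Theorem 5, lower bound:* Let $\mathbf v_k$ be $\mathbf x_k$ plus independent white Gaussian noise of variance $P/M$. The conditional law of $(W_1^M,\mathbf v_k)$ given $(\theta,\Gamma,\mathbf H)$ depends only on $(Q_k,\mathbf H)$. Privacy and the independence of the messages therefore give
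$$I(W_\theta;\mathbf v_k|\theta,\Gamma,\mathbf H)=\frac1M\sum_mI(W_m;\mathbf v_k|Q_k,\mathbf H)\le\frac1MI(W_1^M;\mathbf v_k|Q_k,\mathbf H)\le\frac{n\log(1+M)}{2M}.$$
By Fano's inequality and the chain rule, for every $k$,
$$nR(1-P_e)-1\le\frac{n\log(1+M)}{2M}+\mathsf h(\mathbf y|\mathbf v_k,\mathbf H)-\mathsf h(\mathbf z).\tag{20}$$

Fix $\mathbf H$ and one block. Within it, put $\mathbf s=\sum_kh_k\mathbf x_k$ and define
$$\lambda^2=\frac{\mathbb E\|\mathbf s\|^2}\ell,\qquad P'=P\Big(1+\frac1M\Big),\qquad\rho_k=\frac{|\mathbb E\langle\mathbf s,\mathbf x_k\rangle|}{\ell\lambda\sqrt{P'}},\qquad\mu=\frac1N\sum_k|h_k|\rho_k.$$
If $\lambda=0$, take $\rho_k=0$. The Cauchy–Schwarz inequality gives $1-\rho_k^2\ge1/(M+1)$. Expanding $\mathbb E\|\mathbf s\|^2=\sum_kh_k\mathbb E\langle\mathbf s,\mathbf x_k\rangle$ gives $\lambda\le\sqrt{P'}N\mu$.

The best scalar multiple of $\mathbf v_k$ thus estimates $\mathbf y$ with mean square error per coordinate at most
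$$1+\lambda^2(1-\rho_k^2)\le(1-\rho_k^2)(M+1+\lambda^2)\le(1-\rho_k^2)\,P'N^2(\mu+\zeta)^2,$$
where $\zeta=\sqrt{M/P}/N$. Averaged over $k$, the contribution of this block to the entropy difference in (20), in nats per coordinate, is at most
$$\tfrac12\ln(P'N^2)+\ln(\mu+\zeta)+\frac1{2N}\sum_k\ln(1-\rho_k^2).$$
Use $\ln(\mu+\zeta)\le\ln A+(\mu+\zeta)/A-1$, and maximize over each $\rho_k$ by (16). Taking the expectation over the gains, with $\mathbb E[a\rho(a)]=A$, bounds this expression by
$$\tfrac12\ln(P'N^2)+\ln A+\tfrac12\,\mathbb E\ln(1-\rho(a)^2)+\zeta/A.$$
Substituting in (20), we obtain
$$C_{PIR}\le\tfrac12\log\big(\tfrac2\pi N^2P\big)-\gamma+\varepsilon(M)+\frac{\zeta\log e}A.$$
Since $\zeta\to0$ as $N\to\infty$, (18) completes the proof. ∎

## VIII. Conclusion

Shaping the answers to all queries jointly improves the two-group rate of [6] for every finite library. For two databases, with unit gains or Gaussian fading, a matching converse gives the high-SNR capacity for every $M$. With many databases under Gaussian fading, the best asymptotic gap that holds for all $M$ is $\gamma\approx0.866$ bits.

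We have not determined the capacity at finite SNR, its high-SNR constant for arbitrary fixed unequal gains, or that constant for $N\ge3$ and fixed $M$. We make no claim about database privacy.

## Appendix A: Proof of Lemma 1

Write $\mathbf A|_{\mathcal U}=(\mathbf{Ac})_{\mathbf c\in\mathcal U}$. For a small $\eta>0$, let $\mathcal T$ be the set of matrices $\mathbf A_0$ such that
$$\Pr(\mathbf A|_{\mathcal U}=\mathbf A_0|_{\mathcal U})\le2^{-n(f(\mathcal U)-\eta)}\quad\text{for every }\mathcal U\ne0.$$
There are finitely many subspaces, so $\beta=\Pr(\mathbf A\in\mathcal T)\to1$ by the law of large numbers. Put $\mu_{\mathbf B}(\mathbf t)=\Pr(\mathbf A\in\mathcal T,\ \mathbf{BA}=\mathbf t\mid\mathbf B)$.

Let $\mathbf A'$ be an independent copy of $\mathbf A$. Given both matrices, the probability that $\mathbf{BA}=\mathbf{BA}'$ is $p^{-r\operatorname{rank}(\mathbf A-\mathbf A')}$. Splitting according to the kernel $\mathcal U$ of $\mathbf A-\mathbf A'$ gives
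$$p^{rd}\,\mathbb E\sum_{\mathbf t}\mu_{\mathbf B}(\mathbf t)^2\le\beta^2+\sum_{\mathcal U\ne0}p^{r\dim\mathcal U}\,2^{-n(f(\mathcal U)-\eta)}.$$
For small $\eta$, the last sum tends to zero. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{\mathbf t}\big|\mu_{\mathbf B}(\mathbf t)-\beta p^{-rd}\big|\le\Big(p^{rd}\,\mathbb E\sum_{\mathbf t}\mu_{\mathbf B}(\mathbf t)^2-\beta^2\Big)^{1/2}\to0.$$
The omitted mass $1-\beta$ also tends to zero. ∎

## Appendix B: Proof of Lemma 3

Linear combinations of the differences $G_v-G_{\mathbf 0}$ correspond to coefficient vectors in
$$\mathcal Z=\Big\{\mathbf c\in\mathbb F_p^{\mathcal V}:\sum_vc_v=0\Big\}.$$
We therefore regard $f$ as a function on the subspaces of $\mathcal Z$.

*Reduction to seven subspaces:* We use the argument that gives uniqueness in the Harder–Narasimhan filtration [18]. The combinations indexed by $\mathcal U\cap\mathcal U'$ are determined by those indexed by either subspace. Hence
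$$f(\mathcal U+\mathcal U')+f(\mathcal U\cap\mathcal U')\le f(\mathcal U)+f(\mathcal U').$$
The nonnegative function $f(\mathcal U)-f^*\dim\mathcal U$ satisfies the same inequality, so its zeros are closed under addition. It thus has a unique largest zero $\mathcal U^*\ne0$. Permuting the vertices within either parity class preserves $f$, and hence preserves $\mathcal U^*$.

For $j=1,2$, let $\mathcal Z_j$ consist of the vectors of $\mathcal Z$ supported on $\mathcal V_j$. Let $\mathcal Z_3$ be spanned by the vector $\boldsymbol\chi$ that equals $1$ on $\mathcal V_1$ and $-1$ on $\mathcal V_2$. Since $p\nmid K$, we have $\mathcal Z=\mathcal Z_1\oplus\mathcal Z_2\oplus\mathcal Z_3$.

Suppose that $\mathbf c\in\mathcal U^*$ is not constant on $\mathcal V_j$. Subtracting its image under a suitable transposition gives a nonzero multiple of some $\mathbf e_v-\mathbf e_w$ with $v,w\in\mathcal V_j$. Invariance then gives $\mathcal Z_j\subseteq\mathcal U^*$. It follows that $\mathcal U^*$ contains the $\mathcal Z_1$ and $\mathcal Z_2$ components of each of its vectors, and hence also the third component. So $\mathcal U^*$ is one of the seven nonzero sums of $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$.

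*Passage to Gaussian entropies:* Fix $v_j\in\mathcal V_j$, and choose integer bases as follows.

- For $\mathcal Z_j$ with $j=1,2$, use $\mathbf e_v-\mathbf e_{v_j}$ for $v\in\mathcal V_j\setminus\{v_j\}$.
- For $\mathcal Z_3$, use $\boldsymbol\chi$.
- For a sum of two of these spaces, use the union of their bases.
- For $\mathcal Z$, use $\mathbf e_v-\mathbf e_{\mathbf 0}$ for $v\ne\mathbf 0$.

Each basis matrix $\mathbf C$, with $d$ rows, has entries in $\{0,\pm1\}$ and a $d\times d$ minor equal to $\pm1$. For $\mathcal Z_j\oplus\mathcal Z_3$, take the columns in $\mathcal V_j\setminus\{v_j\}$ and one column of the other parity. The other cases are immediate. Let $\mathcal J$ be the set of columns outside this minor.

Fix a state and write $G=(G_v)_v$. By the choice of $p$, reduction modulo $p$ does not change the entropy of $\mathbf CG$. Let $X$ have independent coordinates $X_v\sim\mathcal N(0,s_{j(v)})$.

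As in (11), add independent uniform noise to $G_{\mathcal J}$ and apply the Gaussian entropy bound, using the linear estimator of $X_{\mathcal J}$ from $\mathbf CX$. By (8), this gives
$$H(G_{\mathcal J}|\mathbf CG)+|\mathcal J|\log\delta\le\mathsf h(X_{\mathcal J}|\mathbf CX)+o(1).$$
Also by (8), $H(G)+2K\log\delta\to\mathsf h(X)$. The map $x\mapsto(\mathbf Cx,x_{\mathcal J})$ has determinant $\pm1$, so subtraction yields
$$H(\mathbf CG)\ge\mathsf h(\mathbf CX)-d\log\delta-o(1)=d\,c_\delta+\tfrac12\log\det\operatorname{Cov}(\mathbf CX)-o(1).\tag{21}$$

*The determinants:* For independent variables with variances $\sigma_i^2$, the differences from one of them have covariance determinant $(\prod_i\sigma_i^2)(\sum_i\sigma_i^{-2})$. This gives the first and last rows of the table below. The middle row is the variance of $\boldsymbol\chi\cdot X$.

| Subspace | $d$ | $\det\operatorname{Cov}(\mathbf CX)$ | $\frac1{2d}\log\det$ |
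|---|---|---|---|
| $\mathcal Z_j$, $j=1,2$ | $K-1$ | $Ks_j^{K-1}$ | $F_j$ |
| $\mathcal Z_3$ | $1$ | $K(s_1+s_2)$ | at least $F_1$ |
| $\mathcal Z$ | $2K-1$ | $K(s_1+s_2)(s_1s_2)^{K-1}$ | $F_0$ |

The Gaussian vectors associated with $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$ are uncorrelated, and hence independent. For a sum of two of these spaces, the quantity in the last column is therefore a convex combination of their values, with weights that do not depend on the state.

Divide (21) by $d$ and apply $\bar{\mathbb E}$. In all seven cases the result is at least $\min_j\bar{\mathbb E}[c_\delta+F_j]-o(1)$. ∎
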